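# ON CERTIFICATES FOR THE GUIGNARD CONSTRAINT QUALIFICATION FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Flegel and Kanzow derived the Guignard constraint qualification (GCQ) for mathematical programs with equilibrium constraints (MPECs) from the MPEC-Abadie condition and an independence assumption (A2). We replace (A2) by a sequence of ever weaker conditions $(C_0),(C_1),\dots$, each of which can be checked in polynomial time for rational gradients. GCQ holds if and only if MPEC-GCQ and $(C_r)$ hold, where $r$ is at most the rank deficiency of the active gradients. The level $r$ cannot be lowered in general, and deciding GCQ for affine data is coNP-complete. We also prove that, under GCQ, the linear dependencies among the active gradients are spanned by those obeying a sign rule. It follows that (A2) is necessary for GCQ if the lower level is a strongly regular complementarity problem and the other constraints involve only upper level variables.

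**Key Words.** Mathematical programs with equilibrium constraints, Guignard constraint qualification, strong stationarity, linear programming certificates, strong regularity

# 1 Introduction

We study the mathematical program with equilibrium constraints (MPEC)

$$\begin{aligned} \min \quad & f(z) \\ \text{s.t.} \quad & g(z) \leq 0, \quad h(z) = 0, \\ & G(z) \geq 0, \quad H(z) \geq 0, \quad G(z)^T H(z) = 0, \end{aligned} \tag{1}$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

The KKT points of (1) are its strongly stationary points. By the theorem of Gould and Tolle [9], the Guignard constraint qualification (GCQ) is therefore the weakest assumption on the constraints that makes local minimizers strongly stationary for every objective function. This raises the question of how GCQ can be recognized.

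Building on Pang and Fukushima [13], Flegel and Kanzow [6, Theorem 4.7] proved that GCQ follows from the MPEC-Abadie constraint qualification (MPEC-ACQ) together with an independence assumption (A2). Flegel, Kanzow and Outrata [7] worked with the weaker MPEC-GCQ and obtained strong stationarity from an additional intersection property of dual cones. The closest later work is that of Benko and Gfrerer. Their criterion uses two [2], or finitely many [3], convex pieces of the linearized feasible set, and in [2] it leads to explicit sign conditions on multipliers.

Our aim is to close the gap between explicit sufficient conditions and GCQ itself. In Section 2 we isolate the polyhedral part of GCQ. We show that, for affine data, deciding GCQ is coNP-complete even if $l=1$. Unless P = NP, no single polynomial time test can thus be exact.

Section 3 introduces conditions $(C_k)$, each of which amounts to at most one linear program per degenerate index. Together with MPEC-GCQ, every $(C_k)$ implies GCQ. Assumption (A2) implies $(C_0)$, and $(C_1)$ already covers problems for which the criterion of [2, 3] needs $2^l$ pieces. Our main result, Theorem 3.5, states that the hierarchy becomes exact at a level $r$ which does not exceed the rank deficiency of the active gradients. For every $r$ there is an MPEC that needs this level.

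Section 4 deals with the converse direction and derives from GCQ a sign rule for the linear dependencies among the active gradients. This rule makes (A2) necessary for GCQ in two standard classes of MPECs whose upper level constraints involve only the upper level variables. In the first, the lower level is a strongly regular complementarity problem. In the second, it is a KKT system satisfying the strong second order sufficient condition and a nonsingularity assumption.

Our notation follows [6]. For a feasible point $z^*$ we put $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$ and

$$\begin{aligned}
\alpha&:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i\mid G_i(z^*)=0=H_i(z^*)\},\\
\gamma&:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}$$

All derivatives are evaluated at $z^*$. The relative interior of a convex set $\mathcal C$ is written $\operatorname{ri}\mathcal C$. Standard facts on faces and relative interiors are taken from [15].

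# 2 Guignard Constraint Qualification

Fix a feasible point $z^*$ of (1), and let $\mathcal T(z^*)$ be the tangent cone of the feasible set at $z^*$. The linearized cone $\mathcal T^{lin}(z^*)$ is the solution set of

$$\begin{aligned}
\nabla g_i^Td&\le0\quad(i\in\mathcal I_g), & \nabla h_i^Td&=0\quad(i=1,\dots,p),\\
\nabla G_i^Td&=0\quad(i\in\alpha), & \nabla H_i^Td&=0\quad(i\in\gamma),\\
\nabla G_i^Td&\ge0\quad(i\in\beta), & \nabla H_i^Td&\ge0\quad(i\in\beta).
\end{aligned}\tag{2}$$

Adding the equations $(\nabla G_i^Td)(\nabla H_i^Td)=0$, $i\in\beta$, defines $\mathcal T^{lin}_{\rm MPEC}(z^*)$. One always has (see [6])

$$\mathcal T(z^*)\subseteq\mathcal T^{lin}_{\rm MPEC}(z^*)\subseteq\mathcal T^{lin}(z^*).\tag{3}$$

**Definition 2.1** *The point $z^*$ satisfies*

- *GCQ if $\overline{\operatorname{conv}}\,\mathcal T(z^*)=\mathcal T^{lin}(z^*)$;*
- *MPEC-ACQ if $\mathcal T(z^*)=\mathcal T^{lin}_{\rm MPEC}(z^*)$;*
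- *MPEC-GCQ if $\overline{\operatorname{conv}}\,\mathcal T(z^*)=\overline{\operatorname{conv}}\,\mathcal T^{lin}_{\rm MPEC}(z^*)$.*

MPEC-ACQ implies MPEC-GCQ. Both hold if $g,h,G,H$ are affine, because the feasible set then coincides near $z^*$ with $z^*+\mathcal T^{lin}_{\rm MPEC}(z^*)$.

An inequality in (2) is *nonsingular* if some solution of (2) satisfies it strictly, and *singular* otherwise. Let $\beta^G$ and $\beta^H$ consist of those $i\in\beta$ for which $\nabla G_i^Td\ge0$ and $\nabla H_i^Td\ge0$, respectively, is nonsingular. We put $\beta^{GH}:=\beta^G\cap\beta^H$.

The linear dependencies among the active gradients form the space $\mathcal N$ of all $\mu=(\mu^g,\mu^h,\mu^G,\mu^H)$ with

$$-\sum_{i\in\mathcal I_g}\mu_i^g\nabla g_i-\sum_{i=1}^p\mu_i^h\nabla h_i+\sum_{i\in\alpha\cup\beta}\mu_i^G\nabla G_i+\sum_{i\in\gamma\cup\beta}\mu_i^H\nabla H_i=0.\tag{4}$$

MPEC-LICQ means $\mathcal N=\{0\}$, and partial MPEC-LICQ [19] means $\mu^G_\beta=\mu^H_\beta=0$ for all $\mu\in\mathcal N$. We use the assumption of [6, 13] in its equivalent dual form.

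**(A2)** For each $i\in\beta^{GH}$, at least one of the components $\mu_i^G$, $\mu_i^H$ vanishes identically on $\mathcal N$.

It is convenient to pass to slack variables. Write the nonsingular inequalities of (2) as $Ad\ge0$ with $A\in\mathbb R^{N\times n}$, so that each row of $A$ is one of $-\nabla g_i^T,\nabla G_i^T,\nabla H_i^T$. Let $E$ be the subspace orthogonal to all the other gradients in (2), and define

$$L:=AE,\qquad K:=L\cap\mathbb R^N_+,\qquad r:=N-\dim L.\tag{5}$$

Then $\mathcal T^{lin}(z^*)=\{d\in E\mid Ad\in K\}$ and $K=A\,\mathcal T^{lin}(z^*)$. Summing one strict solution for each nonsingular inequality shows that $K$ contains a strictly positive vector.

A vector $\nu$ lies in $L^\perp$ exactly when $A^T\nu$ is a linear combination of the other gradients in (2). Hence

$$L^\perp\text{ is the projection of }\mathcal N\text{ onto the components of the nonsingular inequalities.}\tag{6}$$

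In particular, $r$ is at most the rank deficiency $\dim\mathcal N$.

For $i\in\beta^{GH}$ and $y\in\mathbb R^N$, let $y_i^G$ and $y_i^H$ be the components belonging to the rows $\nabla G_i^T$ and $\nabla H_i^T$. The corresponding unit vectors are $e_i^G$ and $e_i^H$. We set

$$K_i^G:=\{y\in K\mid y_i^G=0\},\qquad K_i^H:=\{y\in K\mid y_i^H=0\},$$

and call $y\in K$ *complementary* if $y_i^Gy_i^H=0$ for all $i\in\beta^{GH}$. Thus $\mathcal T^{lin}_{\rm MPEC}(z^*)$ consists of those $d\in E$ for which $Ad$ is a complementary vector of $K$.

The following elementary lemma allows us to treat the degenerate indices one at a time. It is a conic instance of the facial argument familiar from disjunctive programming [1].

**Lemma 2.2** *The following statements are equivalent:*

- (a) $\overline{\operatorname{conv}}\,\mathcal T^{lin}_{\rm MPEC}(z^*)=\mathcal T^{lin}(z^*)$;
- (b) *$K=K_i^G+K_i^H$ for every $i\in\beta^{GH}$;*
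- (c) *every extreme ray of $K$ is complementary.*

*Moreover, GCQ holds if and only if MPEC-GCQ and these statements hold.*

**Proof.** (a)⇒(b) The cone $K_i^G+K_i^H\subseteq K$ is polyhedral, hence closed and convex, and it contains $A\,\mathcal T^{lin}_{\rm MPEC}(z^*)$. By (a), it contains $K$.

(b)⇒(c) Let $y$ generate an extreme ray, and write $y=u+v$ with $u\in K_i^G$, $v\in K_i^H$. Both summands are multiples of $y$, and one of them is nonzero. Hence $y_i^Gy_i^H=0$.

(c)⇒(a) Let $d\in\mathcal T^{lin}(z^*)$. Since $K$ is pointed, $Ad$ is a finite sum of vectors $Ad^j$ on extreme rays of $K$, with $d^j\in E$. By (c), each $d^j$ lies in $\mathcal T^{lin}_{\rm MPEC}(z^*)$. So does $d-\sum_jd^j$, which belongs to $E$ and is annihilated by $A$. Thus $d$ is a finite sum of elements of this cone.

The last assertion follows by taking closed convex hulls in (3). □

These statements are hard to test. Related hardness results for vertices with prescribed positive components are given in [4].

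**Proposition 2.3** *For affine $g,h,G,H$ with rational data and a rational feasible point, deciding GCQ is coNP-complete. This remains true for $l=1$.*

**Proof.** MPEC-GCQ holds for affine data, and $L$ can be computed in polynomial time by linear programming and Gaussian elimination. By Lemma 2.2, failure of GCQ is certified by a noncomplementary extreme ray of $K$. Such a ray has a generator of polynomial size, and extremality is verified by a rank computation. So the problem is in coNP.

For hardness we use the NP-complete partition problem [8]: given positive integers $s_1,\dots,s_\kappa$, decide whether $\sum_j\pm s_j=0$ for some choice of signs. Consider $z^*=0$ and the constraints

$$\begin{gathered}
x_j^+,x_j^-\ge0,\quad x_j^++x_j^-=\xi+\eta\quad(j=1,\dots,\kappa),\\
\sum_js_j(x_j^+-x_j^-)=\tfrac12(\xi-\eta),\qquad \xi\ge0,\quad\eta\ge0,\quad\xi\eta=0.
\end{gathered}$$

Omitting $\xi\eta=0$ gives $\mathcal T^{lin}(0)$, which $A$ maps isomorphically onto $K$. Hence GCQ fails if and only if $\mathcal T^{lin}(0)$ has an extreme ray with $\xi,\eta>0$.

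There are $\kappa+1$ linear equations, so an extreme ray has at most $\kappa+2$ positive components. Suppose that $\xi,\eta>0$ on such a ray, and normalize $\xi+\eta=1$. Then for each $j$ one of $x_j^+,x_j^-$ equals $1$ and the other equals $0$. The integer $\sum_js_j(x_j^+-x_j^-)$ has modulus less than $1/2$, so it vanishes and we obtain a partition.

Conversely, a partition gives a vector of this form with $\xi=\eta=1/2$. The linear equations determine it from its support up to a scalar factor, so it generates an extreme ray. □

# 3 Sufficient Conditions for Guignard CQ

We certify Lemma 2.2 (b) by a rational formula that splits $y\in K$ into its two summands. Nonnegativity of the summands is guaranteed by nonnegative coefficients, as in Handelman's representation of positive polynomials [10]. The linear case $k=0$ is akin to the encodings of polytope containment in [16].

**Definition 3.1** *Let $k\ge0$ be an integer. Condition $(C_k)$ holds at $z^*$ if, for each $i\in\beta^{GH}$, there are homogeneous polynomials on $\mathbb R^N$ with nonnegative coefficients, namely $q\ne0$ of degree $k$ and $u_1,\dots,u_N,v_1,\dots,v_N$ of degree $k+1$ or zero, such that $u_i^G=0$, $v_i^H=0$ and*

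$$q(y)\,y=u(y)+v(y),\qquad u(y)\in L\qquad\forall y\in L.\tag{7}$$

Multiplying by $y_1+\dots+y_N$ shows that $(C_k)$ implies $(C_{k+1})$.

**Proposition 3.2** *Condition $(C_k)$ is equivalent to the feasibility of $|\beta^{GH}|$ linear programs, each with $N^{O(k+1)}$ variables and constraints. For fixed $k$ and rational gradients, it can be decided in polynomial time.*

**Proof.** Choose matrices with $L=\operatorname{range}W=\ker B$. Then (7) says that

$$q(W\xi)W\xi-u(W\xi)-v(W\xi)\qquad\text{and}\qquad Bu(W\xi)$$

vanish identically in $\xi$. Comparing coefficients gives linear equations for the nonnegative coefficients of $q,u,v$. The requirement $q\neq0$ is expressed by making the coefficients of $q$ sum to one. There are at most $N^{k+1}$ monomials of degree $k+1$. For fixed $k$, all data of these programs are computable in polynomial time. □

We next identify situations covered by the first two levels. Call $\mu\in\mathcal N$ *concordant* if

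$$\mu_i^G\mu_i^H\ge0\qquad\forall i\in\beta^{GH},$$

and consider the following relaxation of (A2).

**(S)** Every $\mu\in\mathcal N$ is concordant.

The idea of restricting the signs of products of components of $\mu$ is due to Benko and Gfrerer [2]. Their conditions also involve products belonging to different indices, whereas (S) does not.

**Proposition 3.3** *Assumption (A2) implies $(C_0)$, and (S) implies $(C_1)$.*

**Proof.** Fix $i\in\beta^{GH}$. If $\mu_i^G$ vanishes on $\mathcal N$, then $e_i^G\in L$ by (6), and we take

$$q=1,\qquad u=y-y_i^Ge_i^G,\qquad v=y_i^Ge_i^G.$$

The case where $\mu_i^H$ vanishes is symmetric. This proves the first assertion.

Under (S), the linear forms $\mu_i^G$ and $\mu_i^H$ have a nonnegative product on $\mathcal N$. If one of them is zero, we multiply the above certificate by $y_1+\dots+y_N$. Otherwise $\mu_i^H=\tau\mu_i^G$ on $\mathcal N$ for some $\tau>0$, so that $w:=e_i^H-\tau e_i^G\in L$ by (6). Put

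$$q=y_i^G+\tau y_i^H,\qquad u=y_i^H(\tau y+y_i^Gw),\qquad v=y_i^G(y-y_i^Hw).$$

Then (7) holds, $u_i^G=v_i^H=0$, $u_i^H=y_i^Hq$ and $v_i^G=y_i^Gq$. The remaining components are $u_j=\tau y_i^Hy_j$ and $v_j=y_i^Gy_j$. All coefficients are nonnegative. □

Exactness of the hierarchy rests on the next lemma. It is a conic version of Warren's construction of rational barycentric (Wachspress) coordinates [17], with $q$ in the role of the adjoint polynomial; see also [12]. We give a direct proof, since we must allow redundant inequalities and degenerate cones.

**Lemma 3.4** *Let $L\subseteq\mathbb R^N$ be a subspace of codimension $r$, and write $\pi_J(y):=\prod_{j\in J}y_j$. There is a homogeneous polynomial $q\ne0$ of degree $r$ with nonnegative coefficients such that*

$$q(y)\,y=\sum_{|J|=r+1}\pi_J(y)\,c^J\qquad\forall y\in L,\tag{8}$$

*where each $c^J$ is zero or generates an extreme ray of $L\cap\mathbb R^N_+$.*

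**Proof.** For $r=0$, take $q=1$ and the unit vectors. Let $r\ge1$ and $L=\ker B$, where $B\in\mathbb R^{r\times N}$ has rank $r$. The cone $B\mathbb R^N_+$ has interior points, so it contains a vector $b$ that is not in the span of any $r-1$ columns of $B$.

Call an index set $S$ of size $r$ a *feasible basis* if the column submatrix $B_S$ is nonsingular and $B_S^{-1}b>0$. By Carathéodory's theorem and the choice of $b$, a feasible basis exists. Define

$$q(y):=\sum_{S\text{ feasible basis}}|\det B_S|\,\pi_S(y).$$

For a feasible basis $S$ and $j\notin S$, let $c^{S,j}$ be the unique vector of $L$ that is supported in $S\cup\{j\}$ and has $j$-th component $|\det B_S|$. For $y\in L$ we have

$$|\det B_S|\,y=\sum_{j\notin S}y_j\,c^{S,j},$$

because both sides lie in $L$ and agree outside $S$. Multiplying by $\pi_S(y)$ and summing over $S$ gives (8), where $c^J$ is the sum of the vectors $c^{J\setminus\{j\},j}$ over those $j\in J$ for which $J\setminus\{j\}$ is a feasible basis.

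Fix $J$ for which this sum is not empty. Then $B_J$ has rank $r$, so the vectors of $L$ supported in $J$ form a line. By Cramer's rule, it is spanned by a vector $c$ with $|c_j|=|\det B_{J\setminus\{j\}}|$ for $j\in J$. Each summand of $c^J$ is therefore

$$c^{J\setminus\{j\},j}=\operatorname{sign}(c_j)\,c.$$

Consider the set

$$P_J:=\{x\ge0\mid Bx=b,\ x_j=0\ \ \forall j\notin J\}.$$

It is a nonempty closed interval on a line with direction $c$, and it is not the whole line. An endpoint of $P_J$ has a zero component $j\in J$. By the choice of $b$, this $j$ is unique and $J\setminus\{j\}$ is a feasible basis. Conversely, a feasible basis $J\setminus\{j\}$ gives a point of $P_J$ whose only zero component in $J$ is $j$. As $c_j\neq0$, this point is an endpoint, and $P_J$ extends from it in the direction $\operatorname{sign}(c_j)c$.

Thus the summands of $c^J$ correspond to the endpoints of $P_J$ and point into $P_J$. If there are two endpoints, the summands cancel and $c^J=0$. If there is one, then $P_J$ is a half-line with direction $c^J$, and hence $c^J\ge0$. In this case $c^J$ generates an extreme ray, since the vectors of $L$ supported in $J$ form a line. □

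We are now in a position to prove the main result.

**Theorem 3.5** *Let $z^*$ be feasible for the MPEC (1), and let $r\le\dim\mathcal N$ be given by (5). The following statements are equivalent:*

- (a) *GCQ holds at $z^*$;*
- (b) *MPEC-GCQ holds at $z^*$, and $(C_k)$ holds for some $k\ge0$;*
- (c) *MPEC-GCQ and $(C_r)$ hold at $z^*$.*

**Proof.** (a)⇒(c) By Lemma 2.2, MPEC-GCQ holds and every vector $c^J$ in (8) is complementary. Given $i\in\beta^{GH}$, let $u$ be the sum of those terms $\pi_J(y)c^J$ with $(c^J)_i^G=0$, and let $v$ be the sum of the others. Then $u_i^G=0$ and $v_i^H=0$. Since all $c^J$ lie in $K$, the coefficients are nonnegative and $u$ takes values in $L$. Hence $(C_r)$ holds.

(c)⇒(b) This is trivial.

(b)⇒(a) Fix $i\in\beta^{GH}$ and a strictly positive $y\in K$. Then $q(y)>0$. By (7), both $u(y)$ and $v(y)=q(y)y-u(y)$ belong to $L$. They are nonnegative, so $u(y)\in K_i^G$ and $v(y)\in K_i^H$. Dividing (7) by $q(y)$ gives $y\in K_i^G+K_i^H$. The strictly positive vectors are dense in $K$, and $K_i^G+K_i^H$ is closed. Therefore $K=K_i^G+K_i^H$, and Lemma 2.2 yields GCQ. □

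By Proposition 3.3, Theorem 4.7 of [6] is contained in the case $k=0$ of (b)⇒(a). Under (b), every local minimizer is strongly stationary by [6, Theorem 4.2].

For bounded $r$, one could also enumerate the extreme rays of $K$. The low levels of the hierarchy, however, can succeed when $r$ is large and there are exponentially many rays.

**Example 3.6** Let $l\ge2$, $z=(x,w)\in\mathbb R^l\times\mathbb R^l$, $G(z)=x$, $H(z)=w$ and

$$h_i(z)=(x_i+w_i)-(x_l+w_l),\qquad i=1,\dots,l-1.$$

At $z^*=0$ we have $\beta^{GH}=\{1,\dots,l\}$. The pairs $(\mu^G,\mu^H)$ occurring in $\mathcal N$ are those with $\mu^G=\mu^H$ and $\sum_i\mu_i^G=0$. So $r=l-1$, and (A2) fails at every index. On the other hand, (S) holds, and hence so do $(C_1)$ and GCQ.

The criterion of Benko and Gfrerer [3, Theorem 2] requires convex subcones of $\mathcal T^{lin}_{\rm MPEC}(0)$ whose dual cones intersect in the dual cone of $\mathcal T^{lin}(0)$. The version in [2] uses two subcones. Here $\mathcal T^{lin}(0)$ is the cone over an $l$-dimensional cube, and $\mathcal T^{lin}_{\rm MPEC}(0)$ is the union of its $2^l$ extreme rays. A convex subcone lies in a single ray, so at least $2^l$ subcones are needed.

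We close this section by showing that the level in Theorem 3.5 (c) is optimal. In particular, each $(C_{k+1})$ is strictly weaker than $(C_k)$. Divisibility arguments of the kind below also occur in degree bounds for barycentric coordinates; see [18].

**Proposition 3.7** *For every $r\ge1$ there is an MPEC with affine constraint functions and $l=1$ such that, at $z^*=0$, the number in (5) equals $r$, GCQ holds, and $(C_{r-1})$ fails.*

**Proof.** Let $z=(t,x)\in\mathbb R\times\mathbb R^{r+1}$, and impose

$$x_j\ge0,\qquad x_j-t\ge0\qquad(j=1,\dots,r+1).\tag{9}$$

We take $G(z)=x_1$ and $H(z)=x_2-t$, and write the other inequalities as $g(z)\le0$. The cone $\mathcal T^{lin}(0)$ is given by (9). All $2r+2$ inequalities are nonsingular and $A$ is injective, so $L$ has codimension $r$.

Let $e_j$ be the unit vectors of $\mathbb R^{r+1}$, and let $e$ be their sum. A solution of (9) can be written as

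$$(t,te)+\sum_j(x_j-t)(0,e_j)\quad\text{if }t\ge0,\qquad (t,0)+\sum_jx_j(0,e_j)\quad\text{if }t\le0.$$

Every summand is feasible for the MPEC, and the feasible set is a cone. Hence GCQ holds.

Now suppose that $(C_k)$ holds. Identifying $L$ with $\mathbb R^{r+2}$ by means of $A$, we obtain an identity $q(d)\,d=U(d)+V(d)$. Here $U,V$ are polynomial maps of degree at most $k+1$ that send $\mathcal T^{lin}(0)$ into itself, and their components satisfy $U_{x_1}=0$ and $V_{x_2}=V_t$.

Put $\theta:=V_t$. On $\mathcal T^{lin}(0)$ we have $\theta=V_{x_2}\ge0$, $\theta\le V_{x_j}\le q\,x_j$ and $U_t\le U_{x_1}=0$. Consequently,

$$\max\{0,q\,t\}\le\theta\le q\,x_j\qquad(j=1,\dots,r+1).$$

Thus $\theta$ vanishes on $\{d\in\mathcal T^{lin}(0)\mid x_j=0\}$. This set has interior points relative to the hyperplane $x_j=0$, namely those with $t<0$ and $x_i>0$ for $i\ne j$. It follows that $x_1\cdots x_{r+1}$ divides $\theta$.

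At $(t,x)=(1,2e)$ all slacks are positive, so $\theta\ge q>0$ there. Hence $\theta\ne0$, and $k+1\ge r+1$. □

# 4 Necessary Conditions for Guignard CQ

Under MPEC-GCQ, we have seen that GCQ holds if all of $\mathcal N$ is concordant. We now show that GCQ in turn forces the concordant vectors to span $\mathcal N$. The core of the argument is a statement about polyhedral cones.

**Lemma 4.1** *Let nonzero vectors $a_1,\dots,a_N$ generate a pointed cone $\Gamma$. Let $\mathcal E$ be a set of index pairs such that, for each $\{j,k\}\in\mathcal E$, every facet of $\Gamma$ contains $a_j$ or $a_k$. Then the space of relations $\{\mu\in\mathbb R^N\mid\sum_j\mu_ja_j=0\}$ is spanned by the relations satisfying*

$$\mu_j\mu_k\ge0\qquad\forall\{j,k\}\in\mathcal E.\tag{10}$$

**Proof.** We use induction on $\dim\Gamma$, the case $\dim\Gamma=0$ being trivial. Let $x\in\mathbb R^N$ be orthogonal to all relations satisfying (10). It suffices to find a linear functional $\ell$ with $x_j=\ell(a_j)$ for all $j$, for then $x$ is orthogonal to every relation. For an index set $U$, write $\Gamma_U:=\operatorname{cone}\{a_j\mid j\in U\}$.

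*Step 1: Proper faces.* Let $F$ be a proper face of $\Gamma$. A facet $F'$ of $F$ is an intersection of facets of $\Gamma$. One of these does not contain $F$ and therefore meets $F$ exactly in $F'$. Hence the generators in $F$, together with the pairs of $\mathcal E$ formed by them, satisfy the hypotheses of the lemma. Extending a relation by zeros preserves (10). By induction, $x$ is orthogonal to every relation among the generators in $F$.

*Step 2: Normalization.* Maximize $\ell(\sum_ja_j)$ over all linear functionals with $\ell(a_j)\le x_j$ for all $j$. This linear program is feasible because $\Gamma$ is pointed and the $a_j$ are nonzero, and its value is at most $\sum_jx_j$. Let $\ell$ be a solution and replace $x_j$ by $x_j-\ell(a_j)$. This does not change the inner product of $x$ with any relation.

Now $x\ge0$, and we have to prove $x=0$. Put $U_0:=\{j\mid x_j=0\}$. By linear programming duality, $\sum_ja_j\in\Gamma_{U_0}$. In particular, $\Gamma_{U_0}$ meets $\operatorname{ri}\Gamma$.

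Call an index set $U$ *saturated* if, for every proper face $F$ of $\Gamma$ with $\Gamma_U\cap\operatorname{ri}F\neq\emptyset$, all $j$ with $a_j\in F$ belong to $U$. We claim that $U_0$ is saturated.

A point of $\Gamma_{U_0}\cap\operatorname{ri}F$ has a representation $\sum_j\lambda_ja_j$ with $\lambda\ge0$ supported in $U_0$. Since $F$ is a face, only generators in $F$ occur in it. The point has a second representation $\sum_j\lambda_j'a_j$ with $\lambda'\ge0$, where $\lambda'_j>0$ exactly for the generators in $F$. Step 1 gives $x^T\lambda'=x^T\lambda=0$. Hence $x_j=0$ whenever $a_j\in F$, which proves the claim.

*Step 3: A minimal saturated set.* Among the saturated sets $U\subseteq U_0$ for which $\Gamma_U$ meets $\operatorname{ri}\Gamma$, choose one that is minimal with respect to inclusion.

Let $\Phi$ be a proper face of $\Gamma_U$. It is generated by the proper subset $U':=\{j\in U\mid a_j\in\Phi\}$ of $U$, and this subset is saturated as well. Indeed, let $F$ be a proper face of $\Gamma$ whose relative interior meets $\Phi$. All indices of generators in $F$ lie in $U$, so $F\subseteq\Gamma_U$. As the face $\Phi$ of $\Gamma_U$ meets $\operatorname{ri}F$, we get $F\subseteq\Phi$. Thus these indices lie in $U'$.

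By minimality, no proper face of $\Gamma_U$ meets $\operatorname{ri}\Gamma$. This implies

$$\Gamma\cap\operatorname{span}\Gamma_U=\Gamma_U.\tag{11}$$

Otherwise, join a point of $\Gamma_U\cap\operatorname{ri}\Gamma$ to a point of $\Gamma\cap\operatorname{span}\Gamma_U$ outside $\Gamma_U$. The segment leaves $\Gamma_U$ at a point that lies both on a proper face of $\Gamma_U$ and in $\operatorname{ri}\Gamma$, which is impossible.

*Step 4: The set $U$ separates no pair.* Let $\{j,k\}\in\mathcal E$ and $j\in U$. Since $\Gamma_U$ is pointed and $a_j\ne0$, some facet $\Phi$ of $\Gamma_U$ does not contain $a_j$. (Possibly $\Phi=\{0\}$.) Choose a point of $\operatorname{ri}\Phi$, and let $F$ be the face of $\Gamma$ that contains it in its relative interior. Then $\Phi\subseteq F$, and $F$ is proper by Step 3.

No facet of $\Gamma$ containing $F$ can contain $a_j$. If it did, its span would contain $\Phi$ and $a_j$, and so the facet would contain $\Gamma_U$, which meets $\operatorname{ri}\Gamma$. By hypothesis, all these facets therefore contain $a_k$. Their intersection is $F$, so $a_k\in F$. Since $U$ is saturated, $k\in U$.

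*Step 5: Conclusion.* Write a point of $\Gamma_U\cap\operatorname{ri}\Gamma$ as $\sum_j\lambda_ja_j$ with all $\lambda_j>0$. Then $\sum_{j\notin U}\lambda_ja_j$ belongs to $\Gamma\cap\operatorname{span}\Gamma_U$. By (11), there are $\lambda_j'\ge0$ with

$$\sum_{j\notin U}\lambda_ja_j-\sum_{j\in U}\lambda_j'a_j=0.$$

By Step 4, this relation satisfies (10), so it is orthogonal to $x$. As $x$ vanishes on $U$, we obtain $\sum_{j\notin U}\lambda_jx_j=0$. Since $x\ge0$ and $\lambda>0$, it follows that $x=0$. □

**Theorem 4.2** *If GCQ holds at a feasible point $z^*$ of the MPEC (1), then $\mathcal N$ is spanned by its concordant vectors.*

**Proof.** Let $a_j$ be the restriction to $L$ of the coordinate functional $y\mapsto y_j$. Since $K$ contains a strictly positive vector, the $a_j$ are nonzero and generate a pointed cone $\Gamma$. This cone spans the dual space of $L$, and its dual cone is $K$. The facets of $\Gamma$ are therefore the sets $\{a\in\Gamma\mid a(y)=0\}$, where $y$ generates an extreme ray of $K$.

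By Lemma 2.2, these rays are complementary. So Lemma 4.1 applies, with one pair for each $i\in\beta^{GH}$. The space of relations among the $a_j$ is $L^\perp$. By (6), $L^\perp$ is thus spanned by projections of concordant vectors of $\mathcal N$. Every vector in the kernel of this projection is concordant too, and the assertion follows. □

**Remark.** If $r\le1$, then (6), Proposition 3.3 and Theorems 3.5 and 4.2 show that GCQ is equivalent to MPEC-GCQ together with (S).

To apply Theorem 4.2, we need a consequence of Farkas' lemma. If an inequality $a^Td\ge0$ in (2) is singular, then $-a$ belongs to the dual cone of $\mathcal T^{lin}(z^*)$. Writing $-a$ as a combination of the gradients and adding $a$ gives the following statement.

**(F)** For each singular inequality in (2) there is a $\mu\in\mathcal N$ with $\mu_\beta^G\ge0$ and $\mu_\beta^H\ge0$ whose component for that inequality is positive.

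Our first application concerns MPECs in the variables $z=(x,w)$ with constraints

$$g(x)\le0,\quad h(x)=0,\qquad w\ge0,\quad F(x,w)\ge0,\quad w^TF(x,w)=0,\tag{12}$$

so that $G(z)=w$ and $H(z)=F(x,w)$. Let $M$ be the Jacobian of $F$ with respect to $w$. The lower level problem is *strongly regular* at $z^*$ in the sense of Robinson [14] if $M_{\gamma\gamma}$ is nonsingular and

$$\widehat M:=M_{\beta\beta}-M_{\beta\gamma}M_{\gamma\gamma}^{-1}M_{\gamma\beta}$$

is a P-matrix. This holds, for instance, if $M$ is positive definite. Surjectivity assumptions are a common tool for deriving strong stationarity in such problems; see, e.g., [11]. We show that GCQ cannot hold without one.

**Corollary 4.3** *Let the constraints have the form (12), with a lower level problem that is strongly regular at $z^*$. Then the following are equivalent:*

- (a) *GCQ holds;*
- (b) *MPEC-GCQ and partial MPEC-LICQ hold;*
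- (c) *MPEC-GCQ and (A2) hold.*

*In particular, GCQ fails if $|\beta|$ exceeds the dimension of $x$. If the gradients $\nabla g_i$, $i\in\mathcal I_g$, and $\nabla h_1,\dots,\nabla h_p$ are linearly independent, then GCQ is equivalent to MPEC-LICQ.*

**Proof.** The implication (b)⇒(c) is trivial, and (c)⇒(a) follows from Proposition 3.3 and Theorem 3.5.

For (a)⇒(b), note that the $w$-components of (4) are equivalent to

$$\begin{gathered}
\mu_\gamma^H=-M_{\gamma\gamma}^{-T}M_{\beta\gamma}^T\mu_\beta^H,\qquad
\mu_\beta^G=-\widehat M^T\mu_\beta^H,\\
\mu_\alpha^G=-M_{\beta\alpha}^T\mu_\beta^H-M_{\gamma\alpha}^T\mu_\gamma^H.
\end{gathered}\tag{13}$$

Since $\widehat M^T$ is a P-matrix, $\xi_i(\widehat M^T\xi)_i\le0$ for all $i$ implies $\xi=0$ [5, Theorem 3.3.4]. Hence every $\mu\in\mathcal N$ with $\mu_i^G\mu_i^H\ge0$ for all $i\in\beta$ satisfies $\mu_\beta^G=\mu_\beta^H=0$. By (F), this gives $\beta^{GH}=\beta$. Thus $\mu_\beta^G$ and $\mu_\beta^H$ vanish on all concordant vectors. By Theorem 4.2 they vanish on $\mathcal N$, and Lemma 2.2 supplies MPEC-GCQ.

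Next, put $\mu^g=0$ and $\mu^h=0$, and express the other components through $\mu_\beta^H$ by (13). The $x$-components of (4) then form a homogeneous linear system for $\mu^H_\beta$. If $|\beta|$ exceeds the dimension of $x$, it has a nonzero solution, and (b) fails.

Finally, (b) and (13) imply $\mu^G=0$ and $\mu^H=0$ on $\mathcal N$. If the upper level gradients are linearly independent, it follows that $\mathcal N=\{0\}$. Conversely, MPEC-LICQ implies GCQ by [6, Theorem 4.5]. □

Our second application allows the lower level multipliers to be nonunique. Consider the lower level program $\min_w\{\varphi(x,w)\mid c(x,w)\ge0\}$ with twice continuously differentiable data and Lagrangian $\mathcal L:=\varphi-\lambda^Tc$. Its KKT reformulation has the variables $z=(x,w,\lambda)$ and the constraints

$$\begin{gathered}
g(x)\le0,\quad \tilde h(x)=0,\quad\nabla_w\mathcal L(x,w,\lambda)=0,\\
\lambda\ge0,\quad c(x,w)\ge0,\quad\lambda^Tc(x,w)=0,
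\end{gathered}\tag{14}$$

with $G(z)=\lambda$ and $H(z)=c(x,w)$.

**Corollary 4.4** *Let the constraints have the form (14). Assume that $\beta^H=\beta$ and that*

$$\xi^T\nabla^2_{ww}\mathcal L\,\xi>0\quad\text{for all }\xi\ne0\text{ with }\nabla_wc_i^T\xi=0\ \ (i\in\gamma).\tag{15}$$

*Then GCQ holds at $z^*$ if and only if MPEC-GCQ and (A2) hold.*

**Proof.** Only the necessity of (A2) remains to be shown. Let $\mu\in\mathcal N$, and let $-\xi$ be the part of $\mu^h$ belonging to the equation $\nabla_w\mathcal L=0$. The $\lambda$-components of (4) give

$$\nabla_wc_i^T\xi=0\quad(i\in\gamma),\qquad\mu_i^G=\nabla_wc_i^T\xi\quad(i\in\alpha\cup\beta).$$

The $w$-components give $\nabla^2_{ww}\mathcal L\,\xi+\sum_{i\in\gamma\cup\beta}\mu_i^H\nabla_wc_i=0$. Multiplying by $\xi^T$, we obtain

$$\xi^T\nabla^2_{ww}\mathcal L\,\xi+\sum_{i\in\beta}\mu_i^G\mu_i^H=0.$$

If $\mu_i^G\mu_i^H\ge0$ for all $i\in\beta$, then (15) forces $\xi=0$ and hence $\mu^G_\beta=0$. By (F), this shows $\beta^G=\beta$, and so $\beta^{GH}=\beta$. Therefore $\mu_\beta^G$ vanishes on all concordant vectors. Under GCQ it vanishes on $\mathcal N$ by Theorem 4.2, which gives (A2). □

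# 5 Conclusion

We have extended the sufficient condition of Flegel and Kanzow to a characterization of GCQ for MPECs. MPEC-ACQ is replaced by MPEC-GCQ, which is necessary, and (A2) by a hierarchy of linear programming certificates. The hierarchy is exact at level $r$, and in general not earlier. It concerns only the active gradients, so for nonlinear data MPEC-GCQ must still be verified separately.

We have also shown that GCQ forces the concordant dependencies to span all dependencies among the active gradients. Under the assumptions of Corollaries 4.3 and 4.4, the hierarchy therefore collapses to its lowest level, and (A2) is exactly what must be added to MPEC-GCQ to obtain GCQ.
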